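# A Short Proof of Convergence for Non-Elitist Strategies

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Rudolph's convergence condition for non-elitist evolutionary algorithms is given a short, self-contained proof. A nonnegative supermartingale whose conditional mean shrinks by the factor $1-c_t$ in step $t$, with constants $c_t\in[0,1]$ of divergent sum, tends to zero almost surely and in mean. The proof rests on the inequality of the arithmetic and geometric means. It uses no martingale convergence theorem, no stopping time and no uniform integrability. The result is illustrated by a $(1,\lambda)$ evolution strategy on the sphere function.**

*KeyWords*— **global convergence, non-elitist evolutionary algorithm, supermartingale, maximal inequality**

## I. Introduction

An evolutionary algorithm is non-elitist if it may discard its best individual. Its error $X_t\ge 0$, the gap between the best current objective value and the global minimum, can then grow from one generation to the next, so convergence has to be inferred from its behavior on average. The main theorem of Rudolph [1, Theorem 3] does this. It states that a uniformly integrable nonnegative supermartingale with
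$$\mathrm E[X_{t+1}\mid\mathcal F_t]=(1-c_t)X_t,\qquad c_t\in(0,1],\qquad \sum_t c_t=\infty,$$
tends to zero almost surely (a.s.) and in mean. Conditions of this kind were studied further in [2].

The difficulty lies in the almost sure statement. In [1] it is taken from Doob's supermartingale convergence theorem, and uniform integrability serves to identify the limit. For deterministic $c_t$ Fatou's lemma identifies the limit as well, so uniform integrability is known to be dispensable. This is the standard route in stochastic approximation [3][4], and it still depends on Doob's theorem. The most elementary route known to us replaces that theorem by Ville's inequality [5], as in Neri, Pischke and Powell [6, Theorem 2.8]. There one bounds the probability that a tail of the process crosses a given level. The bound itself comes from a first-passage argument, which can also be written pathwise [7].

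Can the limit theorem and the level crossings both be avoided?

They can. After rescaling $X_t$ to a supermartingale $Y_t$, it suffices to observe that $R_t+Y_t/R_t$ decreases on average, where $R_t$ is a running maximum of the square roots. Section II proves this observation, and Section III deduces the theorem from it. Section IV treats an example. Section V compares the proofs and says which ingredients are borrowed.

## II. Basic Definitions and Results

Fix a probability space with a filtration $(\mathcal F_t)_{t\ge0}$, for instance the natural filtration of the process under study. Relations between random variables are understood to hold a.s.

**Definition 1.** A sequence $(Y_t)$ is a *nonnegative supermartingale* if each $Y_t\ge0$ is integrable and $\mathcal F_t$-measurable, and $\mathrm E[Y_{t+1}\mid\mathcal F_t]\le Y_t$. It *converges in mean* to $Y$ if $\mathrm E|Y_t-Y|\to0$. □

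The following lemma is our only tool. Its proof needs just the monotone convergence theorem and the rule that an $\mathcal F_t$-measurable factor may be pulled out of $\mathrm E[\,\cdot\mid\mathcal F_t]$. All terms are nonnegative, so no integrability has to be checked.

**Lemma 1.** If $(Y_t)$ is a nonnegative supermartingale and $R_0>0$ is an $\mathcal F_0$-measurable random variable, then
$$\mathrm E\Big[\sup_{t\ge0}\sqrt{Y_t}\Big]\le \mathrm E\Big[R_0+\frac{Y_0}{R_0}\Big].$$

*Proof.* Put $R_{t+1}=\max\{R_t,\sqrt{Y_t}\}$, which is $\mathcal F_t$-measurable. Then
$$\mathrm E\Big[R_{t+1}+\frac{Y_{t+1}}{R_{t+1}}\Big]\;\le\;\mathrm E\Big[R_{t+1}+\frac{Y_t}{R_{t+1}}\Big]\;\le\;\mathrm E\Big[R_t+\frac{Y_t}{R_t}\Big].\tag{1}$$
The first inequality follows by conditioning on $\mathcal F_t$. The second holds pointwise: either $R_{t+1}=R_t$, or $R_{t+1}=\sqrt{Y_t}$ and it reads $2\sqrt{Y_t}\le R_t+Y_t/R_t$, the inequality of the means. Hence $\mathrm E[R_t]\le\mathrm E[R_0+Y_0/R_0]$ for all $t$. Since $R_t$ increases to a limit that is at least $\sup_s\sqrt{Y_s}$, monotone convergence gives the claim. □

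## III. Convergence Condition

The next statement contains [1, Theorem 3]. It allows an inequality in the drift condition and does not assume uniform integrability.

**Theorem 1.** Let $(X_t)$ be a nonnegative supermartingale with
$$\mathrm E[X_{t+1}\mid\mathcal F_t]\le(1-c_t)X_t\tag{2}$$
for constants $c_t\in[0,1]$, and put $C_t=\sum_{s<t}c_s$. Then there is an a.s. finite random variable $R$ such that, for all $t$,
$$X_t\le R^2e^{-C_t}\qquad\text{and}\qquad \mathrm E[X_t]\le \mathrm E[X_0]\,e^{-C_t}.\tag{3}$$
In particular, if $\sum_t c_t=\infty$, then $X_t\to0$ a.s. and in mean.

*Proof.* Since $e^{c}(1-c)\le1$, the process $Y_t=e^{C_t}X_t$ is a nonnegative supermartingale. Thus $\mathrm E[Y_t]\le\mathrm E[X_0]$, which is the second bound. The first holds with $R=\sup_t\sqrt{Y_t}$, and Lemma 1 with $R_0=1$ gives $\mathrm E[R]\le1+\mathrm E[X_0]<\infty$. □

This completes the proof of the main theorem. The rest of the section covers a variant of it and the companion result of [1].

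**Remark 1.** The proof of [1] treats the $c_t$ as constants. Suppose instead that $c_t\in[0,1]$ is $\mathcal F_t$-measurable and that $\sum_tc_t=\infty$ a.s. Then $C_{t+1}$ is $\mathcal F_t$-measurable and bounded, so $(Y_t)$ is still a supermartingale, and the same proof gives $X_t\to0$ a.s. If $(X_t)$ is also uniformly integrable, convergence in mean follows from
$$\mathrm E[X_t]\le \mathrm E[\min\{X_t,K\}]+\sup_s\mathrm E[X_s1_{\{X_s>K\}}]$$
on letting $t\to\infty$ (bounded convergence) and then $K\to\infty$. So the theorem of [1] is also covered when its rates are read as adapted random variables. □

In [1] the main theorem is preceded by a second-moment criterion [1, Theorem 2], again derived from Doob's theorem. Theorem 1 does not need this criterion, but Lemma 1 proves it too.

**Theorem 2.** If $(X_t)$ and $(X_t^2)$ are both nonnegative supermartingales, then $X_t$ converges a.s. and in mean to a random variable $X_\infty$.

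*Proof.* The means $m_t=\mathrm E[X_t]$ decrease to some $m\ge0$. Fix $k\le N$ and $\delta>0$. For $k\le t\le N$ put
$$H_t=\mathrm E[X_N\mid\mathcal F_t],\qquad Z_t=X_t^2-2X_kH_t+X_k^2 .$$
Since $0\le H_t\le X_t$, the product $X_kH_t$ is integrable and $Z_t\ge(X_t-X_k)^2$. Moreover, $X_kH_t$ is a martingale on this time range. Hence $(Z_t)_{t\ge k}$, held constant after time $N$, is a nonnegative supermartingale. It starts at $Z_k=2X_k(X_k-H_k)$.

Apply Lemma 1 from time $k$ on, with $R_0=\delta(1+X_k)$. Because $Z_k/R_0\le2(X_k-H_k)/\delta$ and $\mathrm E[H_k]=m_N\ge m$, we obtain
$$\mathrm E\Big[\max_{k\le t\le N}|X_t-X_k|\Big]\le\delta(1+m_0)+\frac{2(m_k-m)}{\delta}.$$
Let $N\to\infty$. The mean of $W_k=\sup_{s,t\ge k}|X_s-X_t|$ is then at most twice the right-hand side. Letting $k\to\infty$ and then $\delta\to0$ shows $\mathrm E[W_k]\to0$. As $W_k$ decreases, $W_k\to0$ a.s. Thus $(X_t)$ is a.s. a Cauchy sequence, and its limit satisfies $\mathrm E|X_k-X_\infty|\le\mathrm E[W_k]\to0$. □

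The square root of a nonnegative supermartingale is again one, by Jensen's inequality. Theorem 2 therefore yields the a.s. convergence of every nonnegative supermartingale, the fact that [1] takes as its starting point.

## IV. Example

We revisit the example of [1], whose geometry goes back to [8]. A $(1,\lambda)$ evolution strategy with $\lambda\ge2$ minimizes $f(x)=\|x\|^2$ on $\mathbb R^n$, $n\ge2$, from a fixed starting point. In generation $t$ it creates the offspring
$$y_{t,i}=x_t+a_t\|x_t\|\,u_{t,i},\qquad i=1,\dots,\lambda,$$
and keeps the best of them as $x_{t+1}$. The $u_{t,i}$ are independent and uniform on the unit sphere, and the relative step lengths $a_t\ge0$ are deterministic.

Let $D_t=f(x_t)$ and $\mathcal F_t=\sigma(x_0,\dots,x_t)$. If $x_t\ne0$, then
$$f(y_{t,i})=D_t\,(1-2a_t\xi_i+a_t^2),\qquad \xi_i=-\langle u_{t,i},x_t\rangle/\|x_t\| .$$
Given $\mathcal F_t$, the $\xi_i$ are independent and, by rotational invariance, distributed like one coordinate of $u_{t,i}$. So $\gamma=\mathrm E[\max_i\xi_i]$ depends only on $n$ and $\lambda$. We have $\gamma<1$ because $\xi_i<1$ a.s., and
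$$\gamma\ge\mathrm E[\max\{\xi_1,\xi_2\}]=\tfrac12\mathrm E|\xi_1-\xi_2|>0 .$$
Selection gives
$$\mathrm E[D_{t+1}\mid\mathcal F_t]=(1-c_t)D_t,\qquad c_t=a_t(2\gamma-a_t),$$
and this holds trivially if $x_t=0$.

For $a_t\in[0,2\gamma]$ we have $c_t\in[0,\gamma^2]$. By Theorem 1, the strategy then converges to the optimum a.s. and in mean whenever $\sum_t a_t(2\gamma-a_t)=\infty$. No second moment has to be computed.

For $n=3$ the $\xi_i$ are uniform on $[-1,1]$, so $\gamma=(\lambda-1)/(\lambda+1)$. The choice $a_t=\gamma$ recovers the rate $c_t=\gamma^2$ found in [1]. In any dimension $n\ge 2$, the slower schedule $a_t=\gamma/(4(t+1))$ gives $C_t=\frac{\gamma^2}{2}\log t+O(1)$, and (3) yields $D_t=O(t^{-\gamma^2/2})$ a.s.

## V. Discussion

The whole proof of the main theorem consists of one rescaling and the two inequalities in (1). Compared with [1][3][4], it removes Doob's convergence theorem and the identification of a limit. Compared with the route through Ville's inequality the gain is smaller, since that route is also short when written out in full. What disappears is the first-passage argument, together with the limits over levels and starting times. A single integrable random variable controls the entire trajectory.

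The ingredients are classical, and we claim only their arrangement into a proof of the results of [1].

- Rescaling by the accumulated drift is the device of Robbins and Siegmund [3]. The bounds (3) also follow from it and Doob's theorem.
- The inequality of Lemma 1 is known. For constant $R_0$ it results from integrating Ville's inequality. Sharp moment bounds of order $p<1$ for the maximum are treated by pathwise methods in [9, Section 3.3].
- With $s=R_t^2$ and $y=Y_t$, the quantity in (1) is $F(s)-F'(s)(s-y)$ for $F(s)=2\sqrt s$. It is thus a process of Azéma–Yor type [10], whose discrete-time use for maximal inequalities appears in [11].
- Checking such a function one step at a time is Burkholder's method [12]; see also [13].
- Deriving the Cauchy property from a maximal inequality, as in Theorem 2, is a standard way to avoid upcrossings.

Finally, what we take from Lemma 1 is only that a nonnegative supermartingale has bounded paths, and the theorem of [1] itself implies this for nonnegative martingales. Indeed, let $(M_t)$ be a nonnegative martingale that is unbounded on an event $B$ of probability $p>0$. Choose $0=t_0<t_1<\cdots$ such that
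$$P\big(B\cap\{M_t\le j+1\text{ for all }t_j\le t<t_{j+1}\}\big)\le p\,2^{-j-2}\qquad(j\ge0).$$
For $t_j\le t<t_{j+1}$ put $b_t=\frac1{j+1}+\frac1{t+1}$ and $X_t=b_tM_t$. Since $b_t$ decreases strictly to zero, (2) holds with equality for $c_t=1-b_{t+1}/b_t\in(0,1)$, and $\sum_t c_t=\infty$. Also $\mathrm E[X_t]\to0$, so $(X_t)$ is uniformly integrable. Yet $X_t>1$ infinitely often with probability at least $p/2$, contradicting the theorem. Any proof of the theorem must therefore establish this boundedness in some form, and (1) does so directly.
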